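# ON THE CLOSED PATH FORMULA FOR RBF NEURAL NETWORKS AND LINEAR SUPERPOSITIONS: THE THRESHOLD 2d − 1

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the uniform approximation of a continuous function of $d\ge2$ variables by sums $\sum_{j=1}^k r_j(h_j(x))$ with fixed $C^1$ inner functions in general position. This covers RBF neural networks with $k$ centers in general position in any $C^1$ strictly convex norm. We prove that for $k\le 2d-1$ the approximation error is determined by the functionals of closed paths. On a connected compact set the paths are taken from shrinking neighborhoods of the set. On a smooth domain satisfying a tangency condition they are taken from the domain itself. For each $k\ge 2d$ we construct smooth inner functions in general position for which the formula fails on every ball. For Baire typical $C^1$ inner functions in general position, the neighborhood formula holds if and only if $k\le 2d$.

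*2010 Mathematics Subject Classification.* 41A30, 41A63, 39B82, 92B20.

*Key words and phrases.* radial basis function, linear superposition, closed path, approximation error, stability.

## 1. Introduction

Radial basis function (RBF) neural networks go back to Broomhead and Lowe [3]. Fix a norm on $\mathbb R^d$, $d\ge2$, distinct centers $c_1,\dots,c_k$ and a continuous nonpolynomial activation function $g$. The networks with these centers form the space

$$\mathcal G=\operatorname{span}\Big\{g\Big(\frac{\|x-c_j\|}{\sigma}-\theta\Big):\ 1\le j\le k,\ \sigma\ne0,\ \theta\in\mathbb R\Big\}.$$

By the density theorem of Leshno, Lin, Pinkus and Schocken [13], on each compact set $\mathcal G$ is dense in

$$\mathcal D=\Big\{\sum_{j=1}^k r_j(h_j(x)):\ r_j\in C(\mathbb R)\Big\},\tag{1.1}$$

where $h_j(x)=\|x-c_j\|$. We also allow other inner functions $h_j$ in (1.1). The approximation error of a continuous function $f$ on a compact set $Q$ is

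$$E(f,Q)=\inf_{u\in\mathcal D}\ \max_{x\in Q}|f(x)-u(x)|.$$

For two centers, Asgarova and Maharov [1] proved that $E(f,Q)$ is the supremum of the functionals generated by closed paths. They assume that $f$ has a best approximation, that the level sets vary continuously, and that long paths can be closed by adding boundedly many points. Their argument follows a path one point at a time, which is possible only for two inner functions. Ismailov [10] points out the same obstacle for ridge functions.

In this paper we determine for how many inner functions the formula is true in general. We work with *regular* families, that is, $C^1$ families in general position (Definition 2.2).

* If $k\le2d-1$, the formula holds for every regular family, with no assumption on $f$ beyond continuity. On a connected compact set it holds with paths from shrinking neighborhoods. On a $C^1$ domain satisfying a tangency condition it holds with paths from the domain (Theorem 2.1). Corollary 2.1 applies this to RBF networks.
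* For each $k\ge2d$ there is a smooth regular family for which the formula fails on every ball (Theorem 3.1).
* For a typical $C^1$ family in general position, the neighborhood formula holds exactly when $k\le2d$ (Theorem 4.1). So it typically first fails at $2d+1$, the number of terms in Kolmogorov's superposition theorem.

For distances in a single norm, failure can occur with $2d+1$ centers (Proposition 4.1). We do not decide the case of a single norm and exactly $2d$ centers. Our negative results do not exclude that special families satisfy the formula for larger $k$.

## 2. Formula for the approximation error

Let $h_1,\dots,h_k$, $k\ge2$, be continuous on an open set $D\subset\mathbb R^d$. A point $(j,s)$ of $Y=\{1,\dots,k\}\times\mathbb R$ is called a *leaf*. It is written $[s]_j$ and pictured as the level set $h_j=s$. Put
$$\partial x=\sum_{j=1}^k[h_j(x)]_j .$$
For a finite signed measure $\mu$, let $\partial\mu$ be the measure on $Y$ formed by the images of $\mu$ under $h_1,\dots,h_k$. Norms of measures are total variations. Functions on $Y$ are extended linearly to finite combinations of leaves. Thus $r(\partial x)=\sum_j r_j(h_j(x))$, where $r_j(s)=r([s]_j)$.

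**Definition 2.1** (see [8]). *A closed path is a nonzero finitely supported measure $p$ with $\partial p=0$.*

For two coordinate functions these objects originate with Diliberto and Straus [4]. Braess and Pinkus [2] used them for ridge functions, Ismailov [8] for arbitrary inner functions, and Ismayilova and Ismayilov [11] for $k$ centers. Error formulas of the present type are known for two inner functions (see [1, 10, 12]) and for coordinate projections of product sets (Golomb [5], Ismailov [9]). Some restriction on the set is unavoidable even for $k=2$: there are compact sets without closed paths on which $\mathcal D$ is not dense (see [12, 15]).

For a closed path $p$ and a set $X\subset D$ put

$$G_p(f)=\frac{p(f)}{\|p\|},\qquad S(f,X)=\sup_{p\subset X}|G_p(f)|,$$

with $\sup\emptyset=0$. For $k=2$, decomposing a circulation into cycles shows that this is the supremum used in [1].

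**Definition 2.2.** *The family $h=(h_1,\dots,h_k)$ is regular on $D$ if the following conditions hold.*

1. *Each $h_j$ is $C^1$ with nonzero gradient, except possibly at one point $c_j$, called its center. This point is then a whole level set of $h_j$. The centers are distinct.*
2. *For $l\ne j$, $h_l$ is not constant on any nonempty open piece of a level hypersurface of $h_j$.*
3. *At almost every point, any $\min(k,d)$ of the gradients are linearly independent.*

Let $\Omega$ be the set of points, other than centers, at which the independence in condition 3 holds. It is open and has full measure in $D$.

The proof of the formula rests on four lemmas. The first is a standard duality argument.

**Lemma 2.1.** *If $f$ is continuous on a compact set $Q$, then $S(f,Q)\le E(f,Q)$. If $f$ is bounded on a set $X$, there is a function $r:Y\to\mathbb R$ with $|f(x)-r(\partial x)|\le S(f,X)$ on $X$.*

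*Proof.* The first claim holds because $G_p$ has norm at most one and annihilates $\mathcal D$.

For the second, consider the space of finitely supported measures on $X$. On the subspace $\ker\partial$, the functional $p\mapsto p(f)$ has norm $S(f,X)$. A Hahn–Banach extension is given by a function $e$ with $|e|\le S(f,X)$. The functional $p\mapsto p(f-e)$ vanishes on $\ker\partial$, so it equals $r(\partial p)$ for some $r$. ∎

The function $r$ may be unbounded and nonmeasurable. The next lemma removes the unboundedness, and it replaces the closing hypothesis of [1]. Its proof imitates the reduction of divisors on an algebraic curve. The map $U$ below consists of abelian relations in the sense of web geometry [16].

**Lemma 2.2.** *Let $h$ be regular and $k\le2d-1$. Let $O\subset D$ be an open set without centers. Let $W\subset O$ be a connected open set with compact closure in $D$. Suppose that at least $k-1$ of the leaves through each point of $\overline W$ meet $O$. If $r(\partial x)$ is bounded on $O$, then there is a bounded function $\tilde r$ with $\tilde r(\partial x)=r(\partial x)$ on $W$.*

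*Proof.* For each $j$ fix index sets $I,I'$, each with at most $d$ elements, such that

$$I\cup I'=\{1,\dots,k\},\qquad I\cap I'=\{j\}.\tag{2.1}$$

This is where $k\le2d-1$ is used. Near any point of $\Omega$, the functions indexed by either set are part of a coordinate system.

*Step 1. Choice of sets.* For an open set $V\subset O$, let $Y(V)$ be the open set of leaves meeting $V$. Let $V^*\supset V$ be the open set of points of $O$ having at least $k-1$ leaves in $Y(V)$.

Every leaf meeting $O$ meets $(\Omega\cap O)^*$. Indeed, $h_l(\Omega\cap O)$ is open and dense in $h_l(O)$. By condition 2, its preimage is open and dense in the part of any leaf of $h_j$, $j\ne l$, lying in $O$. It remains to intersect these preimages over $l\ne j$.

By compactness of $\overline W$, there are a finite union $V$ of components of $\Omega\cap O$ and a compact set $Y_1\subset Y(V^*)$ such that every point of $\overline W$ has at least $k-1$ leaves in $Y_1$. Put $O'=V^{**}$ and $Y'=Y(O')$. Then $W\subset O'$.

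*Step 2. Absorption.* A *dipole* on a leaf $[s]_j\in Y'$ is a germ, at the origin of some Euclidean space, of a map
$$t\mapsto[a(t)]_j-[b(t)]_j,$$
where $a,b$ are $C^1$ and $a(0)=b(0)=s$. For finite sums of dipoles write $\tau\sim\tau'$ if $\tau-\tau'$ is a finite sum of germs $\partial x(t)-\partial x'(t)$. Here $x,x'$ are $C^1$ germs with values in $O'$ and $x(0)=x'(0)$. This relation respects sums and $C^1$ substitutions of parameters. If $\tau\sim\tau'$, then $r(\tau)-r(\tau')$ is bounded near $t=0$.

Choose one point $x_i$ in each component of $V$. For $z=(z_{ij})\in\mathbb R^M$ put

$$\beta(z)=\sum_{i,j}\big([h_j(x_i)+z_{ij}]_j-[h_j(x_i)]_j\big).$$

Call a leaf $y=[s]_j$ *absorbable* if there is a $C^1$ germ $\Theta_y$ at $(0,s,s)$ such that

$$\beta(z)+[a]_j-[b]_j\sim\beta(\Theta_y(z,a,b)),\qquad\Theta_y(z,a,a)=z.\tag{2.2}$$

We show that all leaves in $Y'$ are absorbable.

(i) The leaf of $h_j$ through $x_i$ is absorbable. Using $I'$, choose $x=x(z,a)$ near $x_i$ with
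$$h_j(x)=a,\qquad h_l(x)=h_l(x_i)+z_{il}\quad(l\in I'\setminus\{j\}).$$
Using $I$, choose $x'=x'(z,a,b)$ with
$$h_j(x')=b,\qquad h_l(x')=h_l(x)\quad(l\in I\setminus\{j\}),$$
and with $x'=x$ when $b=a$. Then
$$\beta(z)+[a]_j-[b]_j-(\partial x-\partial x')=\beta(z').$$
Here $z'$ arises from $z$ by replacing $z_{il}$ with $h_l(x')-h_l(x_i)$ for $l\in I'\setminus\{j\}$. This gives (2.2).

(ii) Suppose that $j\in J$ and that the gradients indexed by $J$ are independent at $x\in O'$. If the leaves of $h_l$, $l\notin J$, through $x$ are absorbable, then so is the leaf of $h_j$. To see this, take a $C^1$ curve $\gamma$ through $x$ with $h_j(\gamma(a))=a$, along which the other functions indexed by $J$ are constant. Then
$$[a]_j-[b]_j\sim\sum_{l\notin J}\big([h_l(\gamma(b))]_l-[h_l(\gamma(a))]_l\big),$$
and the dipoles on the right can be absorbed successively.

(iii) Let $x,\tilde x$ lie in a sufficiently small neighborhood of a point of $V$, and suppose that all leaves through $x$ are absorbable. For each $j$ there is $x^*\in V$ with $h_j(x^*)=h_j(\tilde x)$ and $h_l(x^*)=h_l(x)$ for $l\in I'\setminus\{j\}$. By (ii) at $x^*$ with $J=I$, the leaf of $h_j$ through $\tilde x$ is absorbable.

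Thus the points all of whose leaves are absorbable form an open and closed subset of $V$. By (i), it is all of $V$. Two applications of (ii) with $J=\{j\}$ extend absorbability from $Y(V)$ to $Y'$.

*Step 3. Invariants.* Fix the germs $\Theta_y$, and let $\xi(y)\in\mathbb R^M$ be the derivative of $\Theta_y$ in $a$ at $(0,s,s)$. By (2.2), the differential of $\Theta_y$ there is $dz+\xi(y)(da-db)$. Hence, for a sum $\tau(t)$ of dipoles $[a_\nu(t)]-[b_\nu(t)]$ on leaves $y_\nu$, successive absorption gives

$$\beta(z)+\tau(t)\sim\beta(\Theta(z,t)),\qquad d\Theta(0,0)=dz+\sum_\nu\xi(y_\nu)(da_\nu-db_\nu).\tag{2.3}$$

Let $e_{ij}$ be the standard basis of $\mathbb R^M$. Let $N$ be the span of the vectors

$$e_{ij}-\xi([h_j(x_i)]_j)\qquad\text{and}\qquad\sum_j\xi([h_j(x)]_j)\,\big(\nabla h_j(x)\cdot v\big)\quad(x\in O',\ v\in\mathbb R^d).$$

Finitely many pairs $(x^\nu,v^\nu)$ suffice for the vectors of the second kind. Apply (2.3) with
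$$\tau=-\beta(z)+\sum_\nu\big(\partial(x^\nu+t_\nu v^\nu)-\partial x^\nu\big).$$
We obtain a $C^1$ germ $\zeta(z,t)$ with

$$\beta(\zeta)\sim0,\qquad\operatorname{Im}d\zeta(0)=N.\tag{2.4}$$

Let $\pi:\mathbb R^M\to\mathbb R^n$ be a linear surjection with kernel $N$, and put $\omega=\pi\circ\xi$. Then

$$\sum_j\omega([h_j(x)]_j)\,dh_j(x)=0\quad(x\in O'),\qquad\omega([h_j(x_i)]_j)=\pi e_{ij}.\tag{2.5}$$

The function $\omega$ is continuous on $Y'$. To prove this, let $x\in V$. Take a curve $\gamma$ through $x$ with $h_j(\gamma(a))=a$, along which $h_l$ is constant for $l\in I'\setminus\{j\}$. Along $\gamma$ take a continuous vector field $v(a)$ with $dh_j(v)=1$ and $dh_l(v)=0$ for $l\in I\setminus\{j\}$. By (2.5),
$$\omega([a]_j)=-\sum_{l\in I'\setminus\{j\}}\omega([h_l(x)]_l)\ \nabla h_l(\gamma(a))\cdot v(a).$$
This is continuous in $a$, so $\omega$ is continuous on $Y(V)$. Next suppose that $\omega$ is continuous near $k-1$ leaves through a point of $O'$. Then (2.5), along a curve transversal to the remaining leaf, gives continuity near that leaf. Applying this twice covers $Y'$.

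Let $U:Y'\to\mathbb R^n$ be a primitive of $\omega$. By (2.5), $U(\partial x)$ is locally constant on $O'$. Therefore $\tau\sim\tau'$ implies $U(\tau)=U(\tau')$. Adding a constant to $U$ on the leaves of $h_1$, we arrange that $U(\partial x)=0$ on the connected set $W$.

Put $\Lambda(z)=U(\beta(z))$. By (2.5), $d\Lambda(0)=\pi$. So near the origin $\Lambda^{-1}(0)$ is a $C^1$ manifold, with tangent space $N$ at $0$. By (2.4), $\zeta$ is a submersion into this manifold, and hence covers a neighborhood of $0$ in it. Thus $r(\beta(z))$ is bounded for small $z$ with $\Lambda(z)=0$. Together with (2.3) at $z=0$, this gives, for every sum of dipoles $\tau$,

$$U(\tau(t))\equiv0\quad\Longrightarrow\quad r(\tau(t))\text{ is bounded near }t=0.\tag{2.6}$$

*Step 4. Removal of the additive part.* Let $R$ be a local $C^1$ right inverse of $\Lambda$ with $R(0)=0$, and put $\alpha(w)=r(\beta(R(w)))$. By (2.6), the Cauchy difference $\alpha(w+w')-\alpha(w)-\alpha(w')$ is bounded for small $w,w'$.

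It follows that $\alpha-A$ is bounded near $0$ for some additive map $A:\mathbb R^n\to\mathbb R$. This is the local form of Hyers' theorem [7], which states that a function with globally bounded Cauchy difference is within a constant of an additive one. For $n=1$, fix a small $c>0$ and apply that theorem to $mc+w\mapsto m\alpha(c)+\alpha(w)$, where $m\in\mathbb Z$ and $0\le w<c$. For $n>1$, do this on each axis and add.

Now let $[s]_j\in Y'$ and $w(t)=U([s+t]_j)-U([s]_j)$. Apply (2.6) to
$$[s+t]_j-[s]_j-\beta(R(w(t))).$$
This shows that $\tilde r=r-A\circ U$ is locally bounded on $Y'$, and hence bounded on $Y_1$. On $W$ we have $\tilde r(\partial x)=r(\partial x)$. Each point of $W$ has at most one leaf outside $Y_1$, so this equation bounds $\tilde r$ on all of $Y(W)$. Set $\tilde r=0$ elsewhere. ∎

The next lemma takes the place of the long extremal paths of [1]. The construction is related to the arrays used by Sternfeld [17] to show that Kolmogorov's number $2d+1$ cannot be lowered.

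**Lemma 2.3.** *Let $h$ be regular and $k\le2d$. Let $\mu$ be a finite signed measure on an open set $V\subset\Omega$, and let $f$ be bounded and continuous on $V$. For each $\varepsilon>0$ there is a finitely supported measure $p$ on $V$ with*
$$|p(f)-\mu(f)|\le\varepsilon,\qquad\|p\|\le\|\mu\|+\varepsilon,\qquad\|\partial p\|\le\|\partial\mu\|+\varepsilon.$$

*Proof.* We may assume that $\mu$ is supported in a compact set $K\subset V$. Fix a large integer $L$ and then a small $\delta>0$. Partition $K$ into finitely many Borel sets of diameter at most $\delta$, on each of which all the functions $\lfloor h_j/\delta\rfloor$ are constant. Move the mass of each set to one of its points, and make the masses rational with total error at most $\delta$. The result is
$$\frac1m\Big(\sum_{x\in P^+}\delta_x-\sum_{x\in P^-}\delta_x\Big),$$
where $P^\pm$ are finite lists with repetitions.

For each $j$, match as many points of $P^+$ as possible with points of $P^-$ having the same value of $\lfloor h_j/\delta\rfloor$. Denote the $j$-partner of $x$ by $x(j)$. Summed over $j$, the number of unmatched points is at most $m(\|\partial\mu\|+k\delta)$.

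Split the indices into two sets $I_1,I_2$ with at most $d$ elements each. Put $I_n=I_1$ for odd $n$ and $I_n=I_2$ for even $n$. We construct layers $n=1,\dots,2L$. Layer $n$ consists of points $x^n$, indexed by $x\in P^+$ for odd $n$ and by $x\in P^-$ for even $n$.

Let $x^1=x$. For $n\ge2$ choose $x^n$ near $x$ so that, for $j\in I_n$,
$$h_j(x^n)=\begin{cases}h_j\big(x(j)^{n-1}\big)&\text{if }x\text{ has a }j\text{-partner},\\ h_j(x)&\text{otherwise}.\end{cases}$$
By the inverse function theorem and compactness of $K$, this can be done with

$$|x^n-x|\le C\sum_j\Big(|h_j(x)-h_j(x(j))|+|x(j)^{n-1}-x(j)|\Big),\tag{2.7}$$

as long as the right side is small. The sum is over the matched indices in $I_n$. By induction $|x^n-x|\le C_L\delta$, so for small $\delta$ all layers exist in $V$.

Put
$$p=\frac1{mL}\sum_{n,x}(-1)^{n+1}\delta_{x^n}.$$
For $j\in I_n$, the matched terms of layers $n-1$ and $n$ cancel on the leaves of $h_j$. Only the unmatched terms and terms from the first and last layers remain. Hence
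$$\|\partial p\|\le\|\partial\mu\|+k\delta+k(\|\mu\|+\delta)/L.$$
Also $\|p\|\le\|\mu\|+\delta$, and $p(f)\to\mu(f)$ as $\delta\to0$. ∎

The last lemma moves a measure off the boundary and off the complement of $\Omega$.

**Lemma 2.4.** *Let $h$ be regular, let $W\subset D$ be open, and let $\mu$ be a measure of compact support in $D$ with $\partial\mu=0$. Suppose that $|\mu|$-almost every $x$ is not a center and admits vectors $v^+,v^-$ with the following properties:*

* *$(\nabla h_j(x)\cdot v^+)(\nabla h_j(x)\cdot v^-)<0$ for all $j$;*
* *$x+\varrho v\in W$ for all small $\varrho>0$ and all $v$ in a neighborhood of $\{v^+,v^-\}$.*

*Then there are absolutely continuous measures $\mu_n$ on $W$ with $\|\mu_n\|\le\|\mu\|$, $\|\partial\mu_n\|\to0$, and $\mu_n(f)\to\mu(f)$ for all $f\in C(D)$.*

*Proof.* For such $x$ choose closed balls $B^\pm$ and a number $\varrho_0>0$ so that both properties hold for all $v^\pm\in B^\pm$ and $0<\varrho\le\varrho_0$. Choosing from a fixed countable list makes this choice Borel in $x$.

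Let $\tau$ be uniform on $[n,2n]$. Independently, choose one of $B^\pm$ with probability $1/2$ each, and let $v$ be uniform in it. Let $\nu_{x,n}$ be the law of $x+e^{-\tau}v$ if $e^{-n}\le\varrho_0$, and zero otherwise. Put $\mu_n=\int\nu_{x,n}\,d\mu(x)$. Only the claim about $\partial\mu_n$ needs proof.

For fixed $x,v,j$, the function
$$\chi(\tau)=-\log|h_j(x+e^{-\tau}v)-h_j(x)|$$
satisfies $\chi(\tau)=\tau+O(1)$ and $\chi'(\tau)\to1$ as $\tau\to\infty$. So the laws of $\chi(\tau)$ and $\tau$ differ by $o(1)$ in total variation. The increment of $h_j$ has opposite signs for $v\in B^+$ and $v\in B^-$.

Let $\kappa_n$ be the law of $\pm e^{-\tau}$ with a symmetric sign. It follows that
$$\|(h_j)_*\nu_{x,n}-\delta_{h_j(x)}*\kappa_n\|\to0.$$
By dominated convergence, $\|(h_j)_*\mu_n-((h_j)_*\mu)*\kappa_n\|\to0$. Finally, $(h_j)_*\mu=0$. ∎

We can now prove the formula. Let $Q_\delta$ denote the closed $\delta$-neighborhood of $Q$.

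**Theorem 2.1.** *Let $h$ be regular on $D$, let $k\le2d-1$, and let $f\in C(D)$.*

*(a) For every connected open set $W_0\subset D$ and every compact set $Q\subset W_0$,*
$$E(f,Q)\le S(f,W_0).\tag{2.8}$$
*Consequently, for every connected compact set $Q\subset D$,*
$$E(f,Q)=\lim_{\delta\to0}\ \sup_{p\subset Q_\delta}|G_p(f)|.\tag{2.9}$$
*Moreover, $E(f,Q_\delta)=S(f,Q_\delta)$ for all but countably many $\delta>0$ with $Q_\delta\subset D$.*

*(b) Let $Q\subset D$ be the closure of a bounded domain with $C^1$ boundary, with no center on the boundary. Suppose that at each boundary point at most one leaf is tangent to the boundary, and that such a leaf has no other point in $Q$. Then*
$$E(f,Q)=\sup_{p\subset Q}|G_p(f)|.\tag{2.10}$$

*Proof.* In case (a), choose a connected open set $W_1\supset Q$ and an open set $X\supset\overline{W_1}$ with compact closure in $W_0$. In case (b), let $X=Q$ and $W_1=\operatorname{int}Q$. Obtain $W$ from $W_1$, and $O$ from $\operatorname{int}X$, by removing the centers. Since $d\ge2$, $W$ is connected.

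At a center, the other $k-1$ leaves meet $O$. At a boundary point in case (b), all nontangent leaves meet $O$. So Lemma 2.2 applies.

By Lemmas 2.1 and 2.2, there is a bounded function $\tilde r$ with $|f(x)-\tilde r(\partial x)|\le S(f,X)$ on $W$. Hence

$$|p(f)|\le S(f,X)\,\|p\|+\|\tilde r\|_\infty\|\partial p\|\tag{2.11}$$

for every finitely supported measure $p$ on $W$. By Lemma 2.3, (2.11) holds for all finite measures on $W\cap\Omega$. In particular, it holds for all absolutely continuous ones on $W$.

Let $\mu$ be a measure on $Q$ annihilating $\mathcal D$, so that $\partial\mu=0$. It gives no mass to a point that is the only point of $Q$ on one of its leaves. This applies to the centers and to the tangency points in (b). There are finitely many tangency points, since each is the unique maximum or minimum point of some $h_j$ on $Q$.

We check the hypothesis of Lemma 2.4 at the remaining points. At a point of $W$, take $v^\pm=\pm v$ with $v$ transversal to all leaves. At a boundary point in case (b), choose such a $v$ tangent to the boundary, and add a small multiple of the inner normal to $\pm v$.

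Apply (2.11) to the measures $\mu_n$ and let $n\to\infty$. We obtain $|\mu(f)|\le S(f,X)\|\mu\|$. By duality in $C(Q)$, $E(f,Q)\le S(f,X)$. This proves (2.8) and, with Lemma 2.1, also (2.10).

If $Q$ is connected, its open neighborhoods of radius $\delta$ are connected. So for $0\le\delta'<\delta$,
$$E(f,Q_{\delta'})\le S(f,Q_\delta)\le E(f,Q_\delta).$$
The function $\delta\mapsto E(f,Q_\delta)$ is nondecreasing. By continuity of $f$ and of the members of $\mathcal D$, it tends to $E(f,Q)$ as $\delta\to0$. This gives (2.9), and also equality at each continuity point of that function. ∎

**Corollary 2.1.** *Let the norm be strictly convex and $C^1$ away from the origin. Let $g$ be continuous and nonpolynomial, and let $k\le2d-1$. For almost every choice of centers, the error of approximation by the networks $\mathcal G$ satisfies (2.9) on every connected compact set. It satisfies (2.10) on every ball of the norm, provided that the centers lie outside the ball and no two of them are collinear with its midpoint. If $d=2$ or $k=2$, this holds for every choice of distinct centers.*

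*Proof.* By strict convexity, $\nabla h_j(x)$ and $\nabla h_l(x)$ are parallel only on the line through $c_j$ and $c_l$. This gives condition 2 of Definition 2.2, and also condition 3 when $\min(k,d)=2$.

For $v\ne0$, the set $\{u:\nabla\|u\|\cdot v=0\}$ meets each line parallel to $v$ at most once, so it has measure zero. Fix $x$ and choose the centers successively. For almost all choices, any $\min(k,d)$ gradients at $x$ are independent. Fubini's theorem gives condition 3 for almost all centers.

A leaf of $h_j$ is tangent to a ball only at the two boundary points on the line through $c_j$ and the midpoint. These are the unique nearest and farthest points of the ball from $c_j$. Theorem 2.1 now applies. ∎

## 3. Failure of the formula for 2d functions

We show that the bound $2d-1$ in Theorem 2.1 cannot be raised. A property is *typical* if it holds on a residual set. Counting linear relations against the number of points, as below, is an idea familiar from Hrushovski's constructions [6].

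**Lemma 3.1.** *Let $B$ be a closed ball in $\mathbb R^n$. A typical element $\varphi$ of $C^1(B)^k$, or of $C^\infty(B)^k$, has the following property. For any distinct interior points $x_1,\dots,x_m$, the numbers $\varphi_j(x_i)$ satisfy at most $nm$ independent homogeneous linear relations with rational coefficients.*

*Proof.* Fix $m$, a system of $nm+1$ independent rational relations, and a compact set of $m$-tuples of distinct interior points. Countably many such data suffice. The set of $\varphi$ for which the system has no solution in the compact set is open.

To prove density, add to $\varphi$ an element $\psi$ of the space $\mathcal P$ of $k$-tuples of polynomials of degree less than $m$. These take arbitrary values at $m$ distinct points. So the solutions $(x_1,\dots,x_m,\psi)$ of the system form a $C^1$ manifold of dimension $\dim\mathcal P-1$. Its projection to $\mathcal P$ has measure zero. ∎

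**Lemma 3.2.** *Let $\Sigma$ be a finite set and $\mathcal V$ a linear subspace of $(\mathbb C^{2d})^\Sigma$. Suppose that the coordinate projections satisfy $\dim\pi_T\mathcal V\ge(d+1)|T|$ for all $T\subset\Sigma$. Define $F:\mathcal V\to\mathbb C^\Sigma$ by*
$$F_s(u)=\sum_{j=1}^{2d}(-1)^je^{u_{sj}}.$$
*Then $F$ maps each neighborhood of $0$ onto a neighborhood of $0$.*

*Proof.* Note that $F(0)=0$. It suffices to prove that every complex submanifold $Z\subset F^{-1}(0)$ satisfies

$$\dim Z\le\dim\mathcal V-|\Sigma|.\tag{3.1}$$

Indeed, $0$ is then an isolated zero of $F$ on a suitable subspace of dimension $|\Sigma|$. The open mapping theorem for finite holomorphic maps applies to this restriction.

Shrink $Z$ so that each $\pi_T$ has constant rank $\rho(T)$ on it. Choose a maximal set $T$, possibly empty, with $\rho(T)\le d|T|$. Let $Z'$ be a fiber of $\pi_T|_Z$, and let $\mathcal V'=\mathcal V\cap\ker\pi_T$. There are two cases.

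*Case 1.* At some point of $Z'$ the forms $dF_s$, $s\notin T$, are independent on $\mathcal V'$. Then $\dim Z'\le\dim\mathcal V'-|\Sigma\setminus T|$. Therefore
$$\dim Z\le d|T|+\big(\dim\mathcal V-(d+1)|T|\big)-|\Sigma\setminus T|,$$
which is (3.1).

*Case 2.* These forms are dependent at every point of $Z'$. Take a point $u\in Z'$ near which their rank is constant. Near $u$ there are holomorphic functions $\theta_s$ on $Z'$, $s\notin T$, not all zero at $u$, such that $\sum_s\theta_s\,dF_s=0$ on $\mathcal V'$.

Let $v,v'$ be tangent to $Z'$ at $u$. Differentiate this identity along $v$ and evaluate it on $v'$. Since $dF_s(v')=0$, we get
$$\sum_{s\in T'}\sum_{j=1}^{2d}\theta_s(u)(-1)^je^{u_{sj}}v_{sj}v'_{sj}=0,\qquad T'=\{s:\theta_s(u)\ne0\}.$$
Thus $\pi_{T'}$ maps the tangent space of $Z'$ to a totally isotropic subspace for a nondegenerate form in $2d|T'|$ variables. Such a subspace has dimension at most $d|T'|$. Hence $\rho(T\cup T')\le d|T\cup T'|$, contrary to the maximality of $T$. So Case 2 does not occur. ∎

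**Theorem 3.1.** *Let $k\ge2d$ and $D=\{(s,t)\in\mathbb R^{d-1}\times\mathbb R:|s|<1\}$. There are $C^\infty$ functions $h_1,\dots,h_k$ on $D$, any $d$ of whose gradients are independent at every point, with the following property. For every closed ball $Q\subset D$ there is a polynomial $f$ such that*
$$S(f,D)=0<E(f,Q).$$

*Proof.* Put $h_j(s,t)=t+\varphi_j(s)$, with $\varphi_j$ smooth on the closed unit ball. The condition on the gradients defines an open set of tuples $\varphi$. It is nonempty, because it contains suitable linear functions. In this set choose $\varphi$ so that $(\varphi_1,\dots,\varphi_{2d})$ has the property of Lemma 3.1 with $n=d-1$.

We first show that every closed path annihilates all functions of $s$ alone. Let $p=\sum_i\lambda_i\delta_{(s_i,t_i)}$ be a closed path, and let $\Sigma$ be the set of the $s_i$. Let $\mathcal V$ consist of the arrays
$$u_{sj}=A(\varphi_j(s)),\qquad s\in\Sigma,\ 1\le j\le2d,$$
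where $A:\mathbb R\to\mathbb C$ runs over the $\mathbb Q$-linear maps. The dimension of $\pi_T\mathcal V$ is the dimension over $\mathbb Q$ of the span of the numbers $\varphi_j(s)$, $s\in T$, $j\le2d$. It is at least $2d|T|-(d-1)|T|$. So Lemma 3.2 applies.

For $u\in\mathcal V$ choose a corresponding map $A_u$, depending linearly on $u$. Since $\partial p=0$,
$$\sum_i\lambda_ie^{A_u(t_i)}F_{s_i}(u)=\sum_{j=1}^{2d}(-1)^j\sum_i\lambda_ie^{A_u(h_j(s_i,t_i))}=0.$$
Fix $s\in\Sigma$. By Lemma 3.2, we can let $u\to0$ in such a way that $F_s(u)$ is the only nonzero coordinate of $F(u)$. Dividing by it and passing to the limit gives $\sum_{s_i=s}\lambda_i=0$, as claimed.

Next we construct an annihilating measure that detects a function of $s$. Let $(s_0,t_0)$ be the midpoint of $Q$, and take distinct points $s_0,s_1,\dots,s_k$ close together. Consider the equations

$$\sum_{i=0}^k\mu_i*\delta_{\varphi_j(s_i)-\varphi_j(s_0)}=0,\qquad j=1,\dots,k.\tag{3.2}$$

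The finitely supported measures on $\mathbb R$ form an integral domain under convolution. There are more unknowns than equations, so (3.2) has a nonzero solution built from minors of its matrix. This solution is supported in $[-\eta,\eta]$, where $\eta=k\max_{i,j}|\varphi_j(s_i)-\varphi_j(s_0)|$.

If all the $\mu_i$ have total mass zero, replace them by their primitives $\mu_i((-\infty,t])\,dt$. This preserves (3.2) and the bound on the supports. A nonzero measure of compact support has a nonzero moment. So after finitely many replacements some $\mu_{i_0}$ has nonzero mass.

The measure $\mu=\sum_i\delta_{s_i}\otimes(\mu_i*\delta_{t_0})$ satisfies $\partial\mu=0$. It is supported in $Q$ if the $s_i$ are close enough. Let $f$ be a polynomial in $s$ equal to $1$ at $s_{i_0}$ and to $0$ at the other $s_i$. Then $E(f,Q)\ge|\mu(f)|/\|\mu\|>0$, whereas $S(f,D)=0$. ∎

## 4. Typical families

The family in Theorem 3.1 is special, since translations in $t$ permute its leaves. For typical families the threshold is larger by one.

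Let $B\subset\mathbb R^d$ be a closed ball with interior $D$. Let $\mathcal H_k$ be the open subset of $C^1(B)^k$ consisting of families in which any $\min(k,d)$ gradients are independent at every point. We use the theorem of Vitushkin and Henkin [18] (see also [11]): for $C^1$ inner functions on a cube of dimension at least two, $\mathcal D$ is not dense in the continuous functions. Hence (2.8) and (2.9) fail for some $f$ and $Q$ whenever there are no closed paths.

**Theorem 4.1.** *If $k\le2d$, a typical $h\in\mathcal H_k$ satisfies the conclusions of Theorem 2.1(a) for all $f\in C(D)$. If $k\ge2d+1$, a typical $h\in\mathcal H_k$ has no closed paths in $D$, and (2.9) fails for it.*

*Proof.* In a closed path with $m$ points, each leaf through one of the points contains another. This gives at least $km/2$ independent rational relations among the values $h_j(x_i)$. For $k\ge2d+1$, Lemma 3.1 excludes this typically. The case $k\le2d-1$ is Theorem 2.1.

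Let $k=2d$. It suffices to prove (2.8). Fix $f\in C(B)$, a connected open set $W\subset D$, a compact set $Q\subset W$ and $\varepsilon>0$. We show that arbitrarily near any $h\in\mathcal H_k$ there is an open set of families $h'$ with

$$S_{h'}(f,W)>E_h(f,Q)-\varepsilon.\tag{4.1}$$

Since $E_h$ is upper semicontinuous in $h$, this implies that the set where $S_h(f,W)>E_h(f,Q)-2\varepsilon$ has dense interior. The theorem then follows by intersecting over $\varepsilon=1/n$, a countable dense set of functions $f$, and pairs $Q\subset W$ made of finitely many rational balls.

We may assume that $E=E_h(f,Q)>0$. By duality, there are probability measures $\mu^\pm$ on $Q$ with $\partial\mu^+=\partial\mu^-$ and $\mu^+(f)-\mu^-(f)=2E$.

*Step 1. Sampling.* Partition $Q$ into $M$ cells of diameter at most $\kappa$. Write $\mu^+$ as the average of $m$ probability measures, all but at most $M$ of which lie on a single cell. Sample one point independently from each, obtaining a list $P^+$. Obtain $P^-$ in the same way from $\mu^-$.

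Let $N_j^\pm(s)$ count the points of $P^\pm$ with $h_j\le s$. These two functions have equal expectations, and
$$\int\operatorname{Var}N_j^\pm(s)\,ds\le C(m\kappa+M).$$
Since $\kappa$ is arbitrary, we can choose the lists so that, as $m\to\infty$, the averages of $f$ over them tend to $\mu^\pm(f)$ and
$$\Delta:=\sum_j\int|N_j^+-N_j^-|\,ds=o(\sqrt m).$$
For each $j$, match $P^+$ with $P^-$ in increasing order of $h_j$. The absolute differences between matched values sum to $\Delta$.

*Step 2. Layers.* Fix a large $L$ and then a small $\delta$. Treat the $o(m)$ pairs whose difference exceeds $\delta$ as unmatched, and build $2L$ layers as in Lemma 2.3. Odd layers are positive and even layers are negative. The layers lie in a fixed compact subset of $W$. By (2.7), the total displacement of their points is at most $C_L\Delta$.

Use the ordered matchings to group the uncancelled terms into *gaps* $[a]_j-[b]_j$. The gaps arise from the discarded pairs and from pairing the first layer with the last. There are at most $(k+1)m$ of them, and their lengths $|a-b|$ sum to at most $C_L'\Delta$.

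Subdivide them into at most $(k+2)m$ gaps of length at most $\eta$, where $\eta=o(m^{-1/2})$. All their endpoints lie in fixed compact subintervals of the intervals $h_j(W)$. Choose $\rho$ with $\eta=o(\rho)$ and $\rho=o(m^{-1/2})$.

*Step 3. Closing the gaps.* We treat the gaps in turn, changing $h$ slightly each time. The current family will always be $o(1)$-close to the original one in $C^1$.

For a gap $[a]_j-[b]_j$, add a negative point $y^-$ on $[a]_j$ and a positive point $y^+$ on $[b]_j$, with $|y^+-y^-|=O(\eta)$. This replaces the gap by one gap $[a']_l-[b']_l$ of length $O(\eta)$ for each $l\ne j$.

For each new gap take a point $z$ on $[a']_l$, and vectors $v_i\perp\nabla h_i(z)$ with $|v_i|=3^{-i}$. Add the vertices
$$z+\rho\sum_{i=1}^k\epsilon_iv_i,\qquad\epsilon_i\in\{0,1\},$$
with alternating signs, $z$ being negative. (Such parallelepipeds are used for ridge functions in [14].) The vertices are at least $3^{-k}\rho/2$ apart. Along an edge of direction $v_i$, the function $h_i$ changes by $o(\rho)$.

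Add to the functions bumps of radius $3^{-k}\rho/4$ and height $o(\rho)$ at the vertices. Choose them so that $h_i$ agrees at the two ends of each edge of direction $v_i$, with one exception: $h_l(z)=a'$ and $h_l(z+\rho v_l)=b'$. This closes the gap. The bumps have $C^1$ norm $o(1)$.

We require each $z$ to be farther than $2\rho$ from all points added before it, including the layers. Then the bumps have disjoint supports and change no earlier values, and near $z$ the family is still the original one.

This requirement can be met. By compactness and pairwise independence of the gradients, $[a]_j$ contains an arc of fixed length along which every $h_l$, $l\ne j$, has derivative bounded away from zero. The arc can be taken in a fixed compact subset of $W$. The leaves of $h_l$ through it have area at least some $c>0$ in a slightly larger compact subset. These constants are uniform over families $C^1$-close to $h$.

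The $2\rho$-neighborhood of all earlier points has volume $O(Lm\rho^d)=o(1)$. By the coarea formula, the levels of $h_l$ on which it occupies area more than $c/2$ form a set of measure $o(1)$. Choose $y^-$ on the arc so that $h_l(y^+)$ avoids these levels for all $l\ne j$, and keep $y^\pm$ distinct from all earlier vertices. The $k-1$ points $z$ can then be chosen as required.

*Step 4. Persistence.* We now have a family $h'$ and $N=2Lm+O(m)$ signed points, counted with multiplicity. The constant in $O(m)$ depends only on $k$. For each $j$, every point has one partner of opposite sign with the same value of $h'_j$. This is a system of $kN/2=dN$ equations in $dN$ coordinates.

The Jacobian determinant of the system is a polynomial in the gradients at the parallelepiped vertices. These gradients can be perturbed independently, keeping the values at all our points fixed. We claim that the polynomial is not identically zero.

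Assign each equation with $j\in I_1$ to its positive point, and each with $j\in I_2$ to its negative point. Every point receives $d$ equations. At each vertex, replace by zero the gradients in the equations not assigned to it. Draw an arrow from $x$ to $x'\ne x$, as entries of our list, if an equation assigned to $x'$ still involves $x$.

No arrow leaves a vertex. A point $y^\pm$ has only one equation linking it to a point that is not a vertex. Arrows between layer points lead from one layer to the next. So there is no directed cycle, and the Jacobian is block triangular. Its diagonal blocks consist of $d$ independent gradients, which proves the claim.

After an arbitrarily small change of $h'$ the solution is therefore nondegenerate. By the implicit function theorem it persists for all nearby families. The signed sum $p$ of its points satisfies $\partial p=0$, $\|p\|\le N$ and
$$p(f)\ge Lm(2E-\varepsilon)-O(m)\|f\|_\infty,$$
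provided that $\delta$ is small and $m$ is large. For large $L$ this gives (4.1). ∎

We finish by showing that the bound in Corollary 2.1 is within one of the best possible for general norms, at least for suitable centers.

**Proposition 4.1.** *For $k\ge2d+1$ there are centers, a strictly convex norm that is $C^\infty$ away from the origin, and an open ball $D$, such that the functions $\|x-c_j\|$ are regular on $D$ and have no closed paths there.*

*Proof.* Choose the centers and a small ball $D$ so that any $d$ of the vectors $x-c_j$ are independent on $\overline D$. Make $D$ so small that lines from different centers to $\overline D$ are never parallel. Consider the functions $\|u\|=|u|e^{\psi(u/|u|)}$, where $\psi$ is smooth and even. If $\psi$ is small in $C^2$, this is a strictly convex norm and the family is regular on $D$.

Suppose that the points of a closed path lie on $n_j$ rays from $c_j$, numbered so that $n_1\le\dots\le n_k$. Consider all tuples of points with the same pattern of common rays. Such a tuple is determined by its rays from $c_1$ and by the angles that its rays from $c_2$ make with the line $c_1c_2$. So these tuples form a semialgebraic set of dimension at most
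$$(d-1)n_1+n_2\le\frac dk\sum_jn_j<\frac12\sum_jn_j.$$

Join two rays from $c_j$ if they carry points of the path on a common leaf of $h_j$. No ray is isolated, so a spanning forest has at least $n_j/2$ edges. Each edge gives an equation
$$\psi(\theta)-\psi(\theta')=\log|x'-c_j|-\log|x-c_j|,$$
where $\theta,\theta'$ are the directions of the two rays and $x,x'$ are the points on them. Over all $j$ and all edges, the left sides are linearly independent functionals of $\psi$.

There are more equations than parameters, and there are countably many patterns and forests. Apply the proof of Lemma 3.1 on each smooth stratum of the semialgebraic set, perturbing $\psi$ by even polynomials. It shows that a typical $\psi$ admits no solution. ∎

## References

[1] A.Kh. Asgarova, I.K. Maharov, On a formula for the approximation by RBF neural networks with two hidden nodes, *Proc. Inst. Math. Mech. Natl. Acad. Sci. Azerb.* **50** (2024), no. 1, 152–161.

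[2] D. Braess, A. Pinkus, Interpolation by ridge functions, *J. Approx. Theory* **73** (1993), 218–236.

[3] D.S. Broomhead, D. Lowe, Multivariable functional interpolation and adaptive networks, *Complex Systems* **2** (1988), 321–355.

[4] S.P. Diliberto, E.G. Straus, On the approximation of a function of several variables by the sum of functions of fewer variables, *Pacific J. Math.* **1** (1951), 195–210.

[5] M. Golomb, Approximation by functions of fewer variables, in: *On Numerical Approximation*, University of Wisconsin Press, 1959, 275–327.

[6] E. Hrushovski, A new strongly minimal set, *Ann. Pure Appl. Logic* **62** (1993), 147–166.

[7] D.H. Hyers, On the stability of the linear functional equation, *Proc. Nat. Acad. Sci. U.S.A.* **27** (1941), 222–224.

[8] V.E. Ismailov, On the representation by linear superpositions, *J. Approx. Theory* **151** (2008), 113–125.

[9] V.E. Ismailov, On the theorem of M. Golomb, *Proc. Indian Acad. Sci. Math. Sci.* **119** (2009), 45–52.

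[10] V.E. Ismailov, Approximation error of single hidden layer neural networks with fixed weights, arXiv:2202.03289.

[11] A. Ismayilova, M. Ismayilov, On the universal approximation property of radial basis function neural networks, arXiv:2304.02220.

[12] S.Ya. Khavinson, *Best approximation by linear superpositions (approximate nomography)*, Translations of Mathematical Monographs, **159**, American Mathematical Society, 1997.

[13] M. Leshno, V.Ya. Lin, A. Pinkus, S. Schocken, Multilayer feedforward networks with a nonpolynomial activation function can approximate any function, *Neural Networks* **6** (1993), 861–867.

[14] V.Ya. Lin, A. Pinkus, Fundamentality of ridge functions, *J. Approx. Theory* **75** (1993), 295–311.

[15] D.E. Marshall, A.G. O'Farrell, Approximation by a sum of two algebras. The lightning bolt principle, *J. Funct. Anal.* **52** (1983), 353–368.

[16] J.V. Pereira, L. Pirio, *An invitation to web geometry*, IMPA Monographs, **2**, Springer, 2015.

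[17] Y. Sternfeld, Dimension, superposition of functions and separation of points, in compact metric spaces, *Israel J. Math.* **50** (1985), 13–53.

[18] A.G. Vitushkin, G.M. Henkin, Linear superpositions of functions, *Russian Math. Surveys* **22** (1967), no. 1, 77–125.
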